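\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\pmin}{\underline{\pi}}
\newcommand{\ncut}{n_{\mathrm{cutoff}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\BAMC}{\textbf{BA-MC}}

\title{A Short Analysis of Adaptive Allocation\\ for Learning Multiple Markov Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the problem of dividing $n$ observations among several unknown ergodic Markov chains so that every transition matrix is estimated well. The main theorem of Talebi and Maillard (2019) bounds the loss of their algorithm \BAMC\ by an oracle term plus an explicit term of order $n^{-3/2}$. We give a short proof of this theorem for the same algorithm and the same range of budgets. It consists of three elementary lemmas and one use of the pigeonhole principle, and the only concentration result it quotes is Bernstein's inequality for i.i.d.\ variables. The resulting bound has smaller constants and an explicit remainder, and it does not depend on the smallest oracle proportion.
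\end{abstract}

\section{Introduction}

A learner faces $K$ Markov chains on $S$ states, with unknown transition matrices. In each of $n$ rounds it advances one chain and sees its state. It is then judged on the chain that it has estimated worst. Noisy chains need more observations than nearly deterministic ones, but the noise levels must themselves be learned.

Talebi and Maillard \cite{TM} introduced this problem and an optimistic algorithm for it, \BAMC. Their main result \cite[Theorem 2]{TM} says that, past an explicit cut-off budget, the loss is with high probability at most $2\beta\Lambda/n+C_0\beta^{3/2}n^{-3/2}+\widetilde{\mathcal O}(n^{-2})$. Here $\Lambda$ is the total variance of the transitions, $\beta$ is a logarithmic factor, and $C_0$ does not involve mixing times. Our purpose is to prove this result simply.

\subsection{Related Work}

To our knowledge, the only earlier proof is the one in \cite{TM}, which draws on Lemmas 2--9 and 11--13 of its supplement. It derives a crude bound on the allocation and then refines it twice.

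For i.i.d.\ arms, the problem goes back to Antos et al.\ \cite{AGS}. Carpentier et al.\ \cite{CLGMA} analyze optimistic rules by comparing every arm with an over-sampled one, and we use this idea too. Shekhar et al.\ \cite{SJG} turn it into a general tracking lemma, and Aznag et al.\ \cite{ACE} give a general framework for variance-based indices. These results concern independent samples, whereas the index of \BAMC\ depends on visit counts that the learner does not control. Gu et al.\ \cite{GMJ} study a related problem for a controlled chain, with a loss in expectation. Our device of examining an index at one deterministic sample size comes from the textbook analysis of UCB \cite[Chapter 7]{LS}.

Our concentration arguments follow known patterns. Lemma \ref{lem:conf} is the peeling bound of \cite{HKS} and \cite[Lemma 3]{TM}, reproved through the i.i.d.\ representation of a chain \cite{Bil}. Lemma \ref{lem:visits} is a direct proof of the special case we need of Paulin's inequality \cite{Pau}. The operator method behind it is due to Gillman \cite{Gil} and Lezaud \cite{Lez}; see \cite{CLLM,Kac} for versions without perturbation theory, and \cite{CLLM,Pau} for the splitting of time into residue classes. In Lemma \ref{lem:index} we compare standard deviations rather than variances, as in \cite{MP}.

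\subsection{Overview and Contributions}

(i) We prove a strengthening of \cite[Theorem 2]{TM} (Theorem \ref{thm:main}). We fix the target loss $\eps^2$ in advance and give each chain a deterministic quota of samples at which its index is at most $\eps^2$. The quotas sum to less than $n$, so some chain is pulled beyond its quota. At that moment every index is at most $\eps^2$, and this bounds every final loss. The complete proof is in Appendices \ref{app:conc}--\ref{app:main} and uses no result of \cite{TM}.

(ii) The main theorem of \cite{TM} comes with two companion statements, one for all budgets and one asymptotic. We show that neither holds as stated, and we prove corrected versions. This material, in Appendix \ref{app:other}, plays no part in (i).

\section{Preliminaries and Problem Statement}

\subsection{Preliminaries}

Let $P$ be an ergodic transition matrix on $S\ge2$ states, with stationary distribution $\pi$, and let $\pmin:=\min_x\pi(x)$. We write $\|\cdot\|$ and $\Var$ for the norm and the variance in $L^2(\pi)$, and $P^\star$ for the adjoint of $P$. The \emph{pseudo-spectral gap} \cite{Pau} is
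\[
\gamma:=\max_{\ell\ge1}\frac{1-\lambda_2\big((P^\star)^\ell P^\ell\big)}{\ell}\in(0,1],
\]
where $\lambda_2$ is the second largest eigenvalue. This eigenvalue is the squared norm of $P^\ell$ on functions of mean zero. Hence, for a maximizing $\ell$, we have $\ell\gamma\le1$ and
\begin{equation}\label{eq:gap}
\|P^\ell g\|^2\le\|g\|^2-\ell\gamma\Var(g)\qquad\text{for all }g.
\end{equation}
For a reversible chain, $\gamma$ is at least the absolute spectral gap, so our results also hold with that gap in place of $\gamma$.

\subsection{Model and Problem Statement}

Chain $k\in[K]$ has an ergodic transition matrix $P_k$, with parameters $\pi_k,\pmin_k,\gamma_k$, and an arbitrary initial distribution. Put
\[
g_k:=\sum_{x,y}P_k(x,y)(1-P_k(x,y)),\qquad \Lambda:=\sum_kg_k,\qquad
\eta_k:=\frac{g_k}{\Lambda},\qquad H_k:=\sum_x\frac1{\pi_k(x)}.
\]
Thus $g_k>0$ is the sum of the Gini indices of chain $k$, and $\eta_k$ is the share of the budget that the oracle of \cite{TM} gives to it.

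We index each chain by its own clock. Its trajectory $X_{k,1},X_{k,2},\dots$ is drawn in advance, and its $m$-th pull reveals $X_{k,m}$. Among the first $m$ observations of chain $k$, let $N_{k,x}(m)$ count the visits to $x$, and let $N_{k,x,y}(m)$ count the transitions from $x$ to $y$. The smoothed estimator of \cite{TM} is
\[
\widehat P_{k,m}(x,y):=\frac{N_{k,x,y}(m)+\frac1{3S}}{N_{k,x}(m)+\frac13}.
\]
When $k,m,x,y$ are clear from the context, we abbreviate
\[
N:=N_{k,x}(m),\qquad D:=N+\tfrac13,\qquad p:=P_k(x,y),\qquad \hat p:=\widehat P_{k,m}(x,y).
\]
The symbol $\sum'$ denotes the sum over all pairs $(x,y)$ with $N_{k,x}(m)>0$.

\subsection{Performance Measures}

Let $T_{k,t}$ be the number of pulls of chain $k$ in the first $t$ rounds. The loss weights each row by its empirical frequency:
\[
L_n:=\max_kL_k(T_{k,n}),\qquad\text{where}\quad L_k(m):=\frac1m\sum\nolimits'N(\hat p-p)^2 .
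\]

\section{The \BAMC\ Algorithm}

Given the budget $n$ and a confidence parameter $\delta\in(0,1)$, set
\[
J:=\Big\lceil\frac{\log n}{\log1.1}\Big\rceil,\qquad \zeta:=\log\frac{6JKS^2}{\delta},\qquad \beta:=1.1\,\zeta .
\]
For $n\ge8$ we have $J\ge22$, hence $\zeta>6.2$ and $\beta>6.8$. Written entry by entry, the index that \cite{TM} assigns to chain $k$ after $m$ pulls is
\begin{equation}\label{eq:index}
b_k(m):=\frac1m\sum\nolimits'\bigg[2\beta\,\hat p(1-\hat p)
+6.6\,\beta^{3/2}\frac{N^{3/2}}{D^2}\sqrt{\hat p(1-\hat p)}+\frac{28\beta^2}{D}\bigg].
\end{equation}
\BAMC\ begins by pulling every chain twice. In each later round $t$ it pulls a chain that maximizes $b_k(T_{k,t-1})$, with ties broken arbitrarily.

\section{Performance Bounds}

We keep the cut-off budget of \cite{TM}:
\[
\ncut:=K\max_k\Big(\frac{300\,\omega_k}{\gamma_k\pmin_k}\Big)^2,\qquad\text{where}\quad
\omega_k:=\log\frac{2K}{\delta\sqrt{\pmin_k}} .
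\]

\begin{theorem}[Loss of \BAMC]\label{thm:main}
Let $\delta\in(0,1)$ and $n\ge\ncut$. With probability at least $1-\delta$,
\[
L_n\le\bigg(\sqrt{\frac{2\beta\Lambda}{n}}+\frac{25\beta}{n}\sum_k\sqrt{SH_k}\bigg)^2\le\frac{KS\beta^2}{n}.
\]
\end{theorem}

Expanding the square, with $H_{\max}:=\max_kH_k$, gives the following.

\begin{corollary}\label{cor:TM}
Let $\delta\in(0,1)$ and $n\ge\ncut$. With probability at least $1-\delta$,
\[
L_n\le\frac{2\beta\Lambda}{n}+\frac{71K\sqrt{S\Lambda H_{\max}}\;\beta^{3/2}}{n^{3/2}}
+\frac{625K^2SH_{\max}\beta^2}{n^2}.
\]
\end{corollary}

This contains \cite[Theorem 2]{TM}. That theorem has probability $1-2\delta$, a last term $\widetilde{\mathcal O}(n^{-2})$, and the larger second-order constant
\[
C_0=150K\sqrt{S\Lambda H_{\max}}+3\sqrt{S\Lambda}\,\max_k\frac{H_k}{\eta_k}.
\]
As in \cite{TM}, the gaps $\gamma_k$ enter only through the cut-off.

\paragraph{Why the proof is shorter.}
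In \cite{TM}, indices are compared at the last pull of a chain. The error terms then contain the random counts $T_{k,n}$, which must be bounded in turn. This causes both the successive refinements and the factors $1/\eta_k$. Our quotas are deterministic and already include the error terms, so one comparison suffices. They also let us use concentration of the visit counts at only two fixed times per chain.

\paragraph{The other two regimes.}
Theorem 1 of \cite{TM} asserts that $L_n\le304KS^2\beta^2/n+\widetilde{\mathcal O}(K^2S^2/n^2)$ with probability $1-\delta$, for all $n\ge4K$. Its proof gives a remainder $\mathcal O(K^2S^2\beta^2/n^2)$ with an absolute constant. Theorem \ref{thm:main} improves on this bound above the cut-off, but below the cut-off the bound can fail. Theorem 3 of \cite{TM} asserts that $\limsup_n nL_n=\Lambda$, but $nL_n$ can remain random in the limit.

\begin{proposition}[Counterexamples]\label{prop:false}
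(a) There is $c>0$ such that, for infinitely many $n$, some pair of ergodic two-state chains and some $\delta$ with $\beta=\mathcal O(\log n)$ satisfy $\PP(L_n\ge c/\sqrt{n\log n})>\delta$.

(b) There is an instance with $\Lambda=1$ on which $nL_n$ converges in law to an exponential variable of mean $1$. In particular, $\PP(\limsup_n nL_n\ge2\Lambda)\ge e^{-2}$.
\end{proposition}

Part (a) arises because the loss and the index jump when a new state is discovered. The proof of \cite[Lemma 9]{TM} treats the last term of the index as non-increasing in time, which overlooks these jumps. That lemma is also used to prove \cite[Theorem 2]{TM}, and Step 3 of Appendix \ref{app:main} closes this gap. The two statements can be corrected as follows.

\begin{proposition}[Corrected Statements]\label{prop:true}
Each of the following holds with probability at least $1-\delta$.

(a) Let $n\ge\max(4K,8)$, and let $t\in\{2K,\dots,n\}$ minimize the observable quantity $\max_kb_k(T_{k,t})$. Then $\max_kL_k(T_{k,t})\le40KS^2\beta^2/n$. Ergodicity is not needed.

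(b) Let $n\ge\ncut$. Then $\max_k|T_{k,n}/n-\eta_k|=\mathcal O(\sqrt{\beta/n})$, with a constant that depends only on the chains.
\end{proposition}

\section{Conclusion}

The main guarantee for \BAMC\ follows from one comparison of the indices at a level chosen in advance. The argument needs an upper bound on each index at one sample size, and a quantity between the loss and the index that is eventually non-increasing. We have not addressed lower bounds on the loss, or whether the cut-off can be made substantially smaller.

\begin{thebibliography}{99}
\bibitem{TM} M. S. Talebi and O.-A. Maillard. Learning multiple Markov chains via adaptive allocation. \emph{NeurIPS}, 2019. arXiv:1905.11128.
\bibitem{AGS} A. Antos, V. Grover, and C. Szepesv\'ari. Active learning in multi-armed bandits. \emph{ALT}, 2008.
\bibitem{CLGMA} A. Carpentier, A. Lazaric, M. Ghavamzadeh, R. Munos, and P. Auer. Upper-confidence-bound algorithms for active learning in multi-armed bandits. \emph{ALT}, 2011.
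\bibitem{SJG} S. Shekhar, T. Javidi, and M. Ghavamzadeh. Adaptive sampling for estimating multiple probability distributions. arXiv:1910.12406, 2019.
\bibitem{ACE} A. Aznag, R. Cummings, and A. N. Elmachtoub. An active learning framework for multi-group mean estimation. arXiv:2505.14882, 2025.
\bibitem{GMJ} X. Gu, U. Mitra, and T. Javidi. $\kappa$-Explorer: Minimax active model estimation in MDPs. arXiv:2602.20404, 2026.
\bibitem{LS} T. Lattimore and C. Szepesv\'ari. \emph{Bandit Algorithms}. Cambridge University Press, 2020.
\bibitem{HKS} D. Hsu, A. Kontorovich, and C. Szepesv\'ari. Mixing time estimation in reversible Markov chains from a single sample path. \emph{NIPS}, 2015.
\bibitem{Bil} P. Billingsley. Statistical methods in Markov chains. \emph{Ann. Math. Statist.}, 32:12--40, 1961.
\bibitem{Pau} D. Paulin. Concentration inequalities for Markov chains by Marton couplings and spectral methods. \emph{Electron. J. Probab.}, 20, 2015. arXiv:1212.2015.
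\bibitem{Gil} D. Gillman. A Chernoff bound for random walks on expander graphs. \emph{SIAM J. Comput.}, 27:1203--1220, 1998.
\bibitem{Lez} P. Lezaud. Chernoff-type bound for finite Markov chains. \emph{Ann. Appl. Probab.}, 8:849--867, 1998.
\bibitem{CLLM} K.-M. Chung, H. Lam, Z. Liu, and M. Mitzenmacher. Chernoff--Hoeffding bounds for Markov chains: Generalized and simplified. \emph{STACS}, 2012.
\bibitem{Kac} O. Kachaiev. A short operator proof of Hoeffding inequalities for Markov chains. arXiv:2609.23098, 2026.
\bibitem{MP} A. Maurer and M. Pontil. Empirical Bernstein bounds and sample variance penalization. \emph{COLT}, 2009.
\bibitem{BLM} S. Boucheron, G. Lugosi, and P. Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\end{thebibliography}

\appendix

\section{Concentration Inequalities}\label{app:conc}

We use Bernstein's inequality in its maximal form (\cite[Theorem 2.10]{BLM}, with Doob's inequality in place of Markov's). If $W_r$ are the partial sums of i.i.d.\ centered variables in $[-1,1]$ with variance $v$, then for all $R,\zeta>0$,
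\begin{equation}\label{eq:bern}
\PP\Big(\max_{r\le R}|W_r|>\sqrt{2vR\zeta}+\zeta/3\Big)\le2e^{-\zeta}.
\end{equation}
For each entry $(x,y)$, put
\[
u:=\sqrt{2p(1-p)},\qquad \hat u:=\sqrt{2\hat p(1-\hat p)},\qquad s:=\sqrt{\beta/D}.
\]

\begin{lemma}[Transition Estimates]\label{lem:conf}
Let $n\ge8$. With probability at least $1-\delta/3$, for all $k,x,y$ and all $m\le n$,
\begin{equation}\label{eq:conf}
|\hat p-p|\le su+s^2/2 .
\end{equation}
\end{lemma}

\begin{proof}
Generate chain $k$ by attaching to each state $x$ an i.i.d.\ list with law $P_k(x,\cdot)$, whose $i$-th element is the state that follows the $i$-th visit to $x$. Let $W_r$ be the number of occurrences of $y$ among the first $r$ elements, minus $rp$. Apply \eqref{eq:bern} with $R=1.1^j$, for all $j\in\{1,\dots,J\}$ and all $k,x,y$. The total failure probability is at most $2JKS^2e^{-\zeta}=\delta/3$. Each $r\in[1,n]$ satisfies $r\le R\le1.1r$ for one of these $R$. So, outside the failure event,
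\[
|W_r|\le u\sqrt{\beta r}+\zeta/3\qquad\text{for }0\le r\le n.
\]
After $m$ pulls, the number $r$ of observed transitions out of $x$ is $N$ or $N-1$, and
\[
D(\hat p-p)=W_r+\tfrac1{3S}-(D-r)p .
\]
Both $\frac1{3S}$ and $(D-r)p$ lie in $[0,\frac43]$, so $D|\hat p-p|\le u\sqrt{\beta D}+(\zeta+4)/3$. Finally, $(\zeta+4)/3\le\beta/2$ because $\zeta>6.2$.
\end{proof}

\begin{lemma}[Visit Counts]\label{lem:visits}
Let $N$ be the number of visits to $x$ among the first $m$ states of an ergodic chain. For any initial distribution,
\[
\PP\big(N\le\pi(x)m/4\big)\le\pmin^{-1}\,2^{-\gamma\pi(x)m/8}.
\]
\end{lemma}

\begin{proof}
Take $\ell$ as in \eqref{eq:gap}, and put $Q:=P^\ell$, $a:=\ell\gamma\le1$, $z:=(1+a)^{-1/2}$ and $\theta:=\pi(x)$. In the identity $\Var(g)=\frac12\sum_{y,y'}\pi(y)\pi(y')(g(y)-g(y'))^2$, keep only the terms with $y=x$ or $y'=x$. This gives
\[
\Var(g)+\theta g(x)^2\ge\theta\big(\|g-g(x)\|^2+g(x)^2\big)\ge\tfrac\theta2\|g\|^2\ge\tfrac\theta2\|Qg\|^2 .
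\]
Let $Z$ be the operator that multiplies the value of a function at $x$ by $z$. For any $f$ and $g:=Zf$, inequality \eqref{eq:gap} and the last display yield
\[
\|f\|^2=\|g\|^2+a\theta g(x)^2\ge\|Qg\|^2+a\big(\Var(g)+\theta g(x)^2\big)\ge\big(1+\tfrac{a\theta}2\big)\|Qg\|^2 .
\]
Since $1+a\theta/2\ge(1+a)^{\theta/2}=z^{-\theta}$, we obtain $\|QZ\|\le z^{\theta/2}$.

Start the chain from $\pi$, and split $\{1,\dots,m\}$ into residue classes modulo $\ell$. If class $i$ contains $q_i$ times and $N^{(i)}$ visits to $x$, then
$\EE_\pi z^{N^{(i)}}=\langle1,(QZ)^{q_i}1\rangle_\pi\le z^{\theta q_i/2}$.
By H\"older's inequality, $\EE_\pi z^{N/\ell}\le z^{\theta m/(2\ell)}$. Markov's inequality and $1+a\ge2^a$ now give
\[
\PP_\pi(N\le\theta m/4)\le z^{\theta m/(4\ell)}=(1+a)^{-\theta m/(8\ell)}\le2^{-\gamma\theta m/8}.
\]
Any initial distribution is bounded pointwise by $\pi/\pmin$, and the lemma follows.
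\end{proof}

\section{A Technical Lemma}

For $c>0$, define $F_{k,c}(m):=\frac\beta m\sum'(u+cs)^2$.

\begin{lemma}[Loss and Index]\label{lem:index}
If \eqref{eq:conf} holds for all entries of chain $k$ after $m$ pulls, then
\[
L_k(m)\le F_{k,1/2}(m)\le b_k(m)\le F_{k,6}(m).
\]
\end{lemma}

\begin{proof}
We compare the sums term by term. First, $N(\hat p-p)^2\le Ds^2(u+s/2)^2=\beta(u+s/2)^2$. Next, the bracket in \eqref{eq:index} equals
\[
\beta\,(\hat u^2+w\hat us+28s^2),\qquad\text{where}\quad w:=\tfrac{6.6}{\sqrt2}(N/D)^{3/2}\in[3,5],
\]
because $\frac34\le N/D\le1$. Also $|\hat u^2-u^2|\le2|\hat p-p|\le2su+s^2$, which says that
\[
\hat u\le u+s\qquad\text{and}\qquad(u-s)^2\le\hat u^2+2s^2 .
\]
The first of these gives $\hat u^2+w\hat us+28s^2\le u^2+7us+34s^2\le(u+6s)^2$. The second gives
\[
(u+s/2)^2\le\Big(\sqrt{\hat u^2+2s^2}+\tfrac32s\Big)^2\le\hat u^2+3\hat us+9s^2\le\hat u^2+w\hat us+28s^2 .\qedhere
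\]
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

Put
\[
M:=\sqrt{\frac nK},\qquad h_k:=\beta\sqrt{SH_k},\qquad A:=\sqrt{\frac{2\beta\Lambda}n},\qquad
B:=\frac{25}n\sum_kh_k,\qquad \eps:=A+B .
\]
We must show that $L_n\le\eps^2\le KS\beta^2/n$. Since $\omega_k>1$, $\gamma_k\le1$ and $H_k\le S/\pmin_k\le\pmin_k^{-2}$, the hypothesis $n\ge\ncut$ gives $M\ge300\sqrt{H_k}$ for all $k$. With $\Lambda\le KS$ and $\beta>6.8$, it follows that
\begin{equation}\label{eq:eps}
\eps\le\frac{\sqrt{2\beta S}}{M}+\frac{\beta\sqrt S}{12M}\le\frac{\beta\sqrt S}{M}.
\end{equation}
This is the second inequality of the theorem. It also shows that $h_k/\eps\ge M\ge300$. Define the quotas
\[
m_k:=\Big\lceil\frac{2\beta g_k}{\eps^2}+\frac{24h_k}{\eps}\Big\rceil\ge M .
\]
They do not exhaust the budget:
\begin{equation}\label{eq:quota}
\sum_km_k<\sum_k\Big(\frac{2\beta g_k}{\eps^2}+\frac{25h_k}{\eps}\Big)
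=n\Big(\frac{A^2}{\eps^2}+\frac B\eps\Big)\le n\,\frac{A+B}{\eps}=n .
\end{equation}

Consider the event that \eqref{eq:conf} holds for all $k,x,y$ and $m\le n$, and that
\begin{equation}\label{eq:visits}
N_{k,x}(m)>\pi_k(x)m/4\qquad\text{for all }k,x\text{ and }m\in\{\lceil M\rceil,m_k\}.
\end{equation}
By Lemma \ref{lem:visits} and $n\ge\ncut$, each of the at most $2K$ pairs $(k,m)$ violates \eqref{eq:visits} with probability at most
\[
S\pmin_k^{-1}2^{-300\omega_k/8}\le\pmin_k^{-2}e^{-4\omega_k}=\Big(\frac\delta{2K}\Big)^4 .
\]
Together with Lemma \ref{lem:conf}, this shows that the event fails with probability at most $\delta/3+\delta/8<\delta$. Assume from now on that it holds.

\paragraph{Step 1: Each index is small at its quota.}
At $m=m_k$ we have $\sum'u^2=2g_k$ and $\sum's^2\le4\beta SH_k/m_k$, by \eqref{eq:visits}. Lemma \ref{lem:index}, Minkowski's inequality and $\sqrt t\le\frac\eps2+\frac t{2\eps}$ give
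\[
\sqrt{b_k(m_k)}\le\sqrt{\frac{2\beta g_k}{m_k}}+\frac{12h_k}{m_k}
\le\frac\eps2+\frac{\eps}{2m_k}\Big(\frac{2\beta g_k}{\eps^2}+\frac{24h_k}\eps\Big)\le\eps .
\]

\paragraph{Step 2: In some round, all indices are small.}
By \eqref{eq:quota}, some chain $j$ is pulled more than $m_j$ times. Its $(m_j+1)$-th pull comes after the initialization, so in that round $b_j(m_j)$ is the largest index. Let $\tau_k\le T_{k,n}$ be the number of pulls of chain $k$ before that round. By Step 1, $b_k(\tau_k)\le\eps^2$ for every $k$.

\paragraph{Step 3: The losses stay small.}
In \eqref{eq:index}, keep only the last term for one visited state $x$. This gives
\[
\eps^2\ge b_k(\tau_k)\ge\frac{28\beta^2S}{\tau_k(\tau_k+1/3)}\ge\frac{\beta^2S}{\tau_k^2},
\]
so $\tau_k\ge\lceil M\rceil$ by \eqref{eq:eps}. By \eqref{eq:visits}, chain $k$ has visited every state within $\tau_k$ pulls. For $m\ge\tau_k$, the sum defining $F_{k,1/2}(m)$ therefore gains no new terms, and each of its terms is non-increasing in $m$. By Lemma \ref{lem:index},
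\[
L_k(T_{k,n})\le F_{k,1/2}(T_{k,n})\le F_{k,1/2}(\tau_k)\le b_k(\tau_k)\le\eps^2 .
\]
This holds for every $k$, which proves the theorem. \qed

\section{The Other Regimes: Proofs of Propositions \ref{prop:false} and \ref{prop:true}}\label{app:other}

\subsection{Proof of Proposition \ref{prop:false}}

(a) We arrange for a new state to be discovered in the last round. Let $J\to\infty$, and put $\bar n:=\lfloor1.1^J\rfloor$ and $\delta:=\bar n^{-3}$. All budgets in $I:=(0.91\bar n,\bar n]$ share this $J$, and hence the same $\beta\asymp\log\bar n$. With a fixed tie-breaking rule, their runs are initial segments of one run of length $\bar n$.

Take two independent chains on $\{1,2\}$. Chain 1 starts at state 1, and $P_1(1,2)=1/\bar n$. The second row of $P_1$ and both rows of $P_2$ equal $(\frac12,\frac12)$. By Lemmas \ref{lem:conf}--\ref{lem:index}, there is an event of probability at least $\frac12$, determined by chain 2, on which
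\[
b_2(m)\ge\frac\beta m\quad\text{for }m\le\bar n,\qquad
b_2(m)=(1+o(1))\frac{2\beta}m\quad\text{uniformly for }\frac{\bar n}4\le m\le\bar n .
\]
Fix a trajectory of chain 2 in this event. Consider the \emph{frozen run}, in which chain 1 is made to stay at state 1. There $\hat p(1-\hat p)=\mathcal O(1/m)$ for both entries of its first row, so
\[
b_1(m)=(1+o(1))\frac{56\beta^2}{m(m+1/3)}\qquad\text{uniformly in }m.
\]
After the initialization, chain 1 is pulled only when $b_1\ge\beta/\bar n$. It therefore receives at most $8\sqrt{\beta\bar n}=o(\bar n)$ pulls.

We claim that, for large $J$, the frozen run pulls chain 1 in some round of $I$. Otherwise chain 1 has the same number $m$ of samples throughout $I$. Round $\bar n$ then shows that $b_1(m)\le(1+o(1))2\beta/\bar n$, so $m\to\infty$. The round of the $m$-th pull shows that $b_1(m-1)\ge(1-o(1))2\beta/(0.91\bar n)$. This contradicts $b_1(m-1)/b_1(m)\to1$.

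Let $t$ be the first such round, and suppose that it is the $m$-th pull of chain 1. The true chain 1 first reaches state 2 at its $m$-th observation with probability $(1-1/\bar n)^{m-2}/\bar n\ge1/(2\bar n)$. In that case the true and frozen runs make the same choices through round $t$, and $\widehat P_{1,m}(2,\cdot)=(\frac18,\frac18)$. Hence
\[
L_t\ge\frac2m\Big(\frac38\Big)^2\ge\frac1{29\sqrt{\beta\bar n}} .
\]
Averaging over chain 2 gives $\sum_{n\in I}\PP\big(L_n\ge1/(29\sqrt{\beta\bar n})\big)\ge1/(4\bar n)$. Some term of this sum is at least $1/(4\bar n^2)>\delta$.

(b) Take $K=1$ and $S=2$, with all transition probabilities equal to $\frac12$. Then $\Lambda=1$. By the central limit theorem for transition counts \cite{Bil}, the two variables $2\sqrt{N_{1,x}(n)}\,(\widehat P_{1,n}(x,1)-\frac12)$ converge jointly in law to independent standard normal variables $\xi_1,\xi_2$. The rows of $\widehat P_{1,n}$ sum to $1-\mathcal O(1/n)$ almost surely. So $nL_n$ converges in law to $(\xi_1^2+\xi_2^2)/2$, which is exponential with mean $1$. The last assertion follows from the reverse Fatou lemma. \qed

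\subsection{Proof of Proposition \ref{prop:true}}

(a) Lemmas \ref{lem:conf} and \ref{lem:index} do not use ergodicity. Since $u^2\le\frac12$, $s^2\le\frac34\beta$ and $\beta>6.8$, they give $L_k(m)\le b_k(m)\le30\beta^2S^2/m$ for all $k$ and $m\le n$. The most sampled chain has at least $n/K-1\ge3n/(4K)\ge3$ samples before its last pull. At that moment its index is the largest, and it is at most $40KS^2\beta^2/n$.

(b) In Step 3 of Appendix \ref{app:main}, we have $2\beta g_k/T_{k,n}\le F_{k,1/2}(T_{k,n})\le\eps^2$. Thus $T_{k,n}/n\ge\eta_kA^2/\eps^2$ for all $k$. Both $(T_{k,n}/n)_k$ and $(\eta_k)_k$ sum to one, so $|T_{k,n}/n-\eta_k|\le1-A^2/\eps^2\le2B/A=\mathcal O(\sqrt{\beta/n})$. \qed

\end{document}
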